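# A least squares proof of the canonical gradient formula for data fusion with weakly aligned sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gilbert, Duan and Luedtke derived the canonical gradient of a smooth parameter of a nonparametric target distribution when each relevant conditional distribution is shared with at least one data source, and other sources differ from it by parametric weight functions. We give a short, self-contained proof of their theorem. A single least squares fit on the residuals of the source label replaces both integral equations in the original argument. Given the usual smoothness, finite variance and nonsingular information conditions, only the upper bound in their overlap condition is needed. We recover their explicit formulas after restoring a density ratio missing from one matrix, and we show that the derivative in their statement must be taken under the integral sign.

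## 1 Introduction

Data fusion methods use several data sources to learn about one target population. Their efficiency theory is well developed when the sources share conditional distributions with the target (Li and Luedtke, 2023; Graham et al., 2024). Li, Gilbert, Duan and Luedtke (2023), hereafter LGDL, also admit *weakly aligned* sources, whose conditional densities differ from those of the target by weights known up to a finite-dimensional parameter $\beta$. Their main result, Theorem 3, gives the canonical gradient in this model. Li and Duan (2024) use it for federated estimation of treatment effects.

The proof in LGDL builds on the theory of biased sampling (Vardi, 1985; Gill et al., 1988; Gilbert, 2000). It characterizes a tangent space, converts the projection of an initial gradient into a Fredholm equation, and reduces that equation to a singular linear system. A second Fredholm equation gives the efficient score for $\beta$, and an auxiliary functional joins the two results. Can the theorem be obtained without solving these equations?

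We show that it can. When $\beta$ is fixed, a conditional score is a function of the outcome plus a function of the source label, both of which may depend on the past. The original proof centers the outcome term given the source. We instead center the source term given the outcome. The two terms are then orthogonal, and the second is finite-dimensional given the past. The projection is therefore a conditional mean plus a least squares fit, and the theorem follows from two inner products.

The ideas behind this step have precedents. Residualizing one set of regressors on another goes back to Frisch and Waugh (1933). Treating the sample label as the response is classical in case-control studies (Prentice and Pyke, 1979; Qin, 1998; Breslow et al., 2000) and related multisample models (Hirose and Lee, 2012). The closest antecedent of our projection lemma is the odds ratio model of Tchetgen Tchetgen et al. (2010), which has the same additive nuisance scores and a closed-form efficient score when one variable has finite support. Ma et al. (2026) give a weighted least squares formula for a transport functional under an unconditional two-sample exponential tilt. Our initial gradient is that of LGDL, and the correction for estimating $\beta$ has the form given by Klaassen and Putter (2005). Our contribution is the resulting proof of the general theorem, which uses none of the lemmas of LGDL.

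## 2 Notations and Assumptions

Let $Z=(Z_1,\ldots,Z_d)$ and $\bar Z_j=(Z_1,\ldots,Z_j)$. The target law $Q^0$ of $Z$ lies in a model $\mathcal Q$. The parameter $\psi:\mathcal Q\to\mathbb R$ depends on $Q$ only through the conditional laws $Q_j$ of $Z_j$ given $\bar Z_{j-1}$, for $j$ in a set $\mathcal J$. We observe independent copies of $(Z,S)\sim P^0$, where the source label $S$ takes finitely many values, each with positive probability. Lowercase letters denote densities with respect to a fixed product measure. The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\perp$ refer to $P^0$.

Throughout, $\mathcal Q$ is nonparametric: for every $j$, every bounded $a(\bar z_j)$ and all small $\epsilon$, it contains the law obtained from $Q^0$ by replacing $q_j^0$ with $q_j^\epsilon\propto q_j^0e^{\epsilon a}$. Also, $\psi$ is pathwise differentiable at $Q^0$ with gradient $D_{Q^0}$. For $f\in L^2_0(Q^0)$ we write
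$$f_j=E_{Q^0}[f\mid\bar Z_j]-E_{Q^0}[f\mid\bar Z_{j-1}],$$
so that $f=\sum_jf_j$ is an orthogonal decomposition. In particular, this defines $D_{Q^0,j}$.

**Condition 1** *(Alignment).* For each $j\in\mathcal J$ we know disjoint sets of sources $\mathcal A_j\neq\emptyset$ and $\mathcal W_j$, with union $\mathcal S_j$. For all $s\in\mathcal S_j$ and $Q^0$-almost all $\bar z_{j-1}$, we have $p^0(\bar z_{j-1}\mid s)>0$ and
$$p_j^0(z_j\mid\bar z_{j-1},s)=w^*_{j,s}(\bar z_j)\,q_j^0(z_j\mid\bar z_{j-1}),\qquad w^*_{j,s}(\bar z_j)=\frac{w_{j,s}(\bar z_j;\beta^0_{j,s})}{W_{j,s}(\bar z_{j-1})}.\tag{1}$$
Here $w_{j,s}\equiv1$ for $s\in\mathcal A_j$, the function $w_{j,s}$ is known for $s\in\mathcal W_j$, and $W_{j,s}\in(0,\infty)$ is the normalizer.

Let $\beta$ collect the vectors $\beta_{j,s}$. The model $\mathcal P_{\mathcal Q,\mathcal B}$ consists of all $P$ that satisfy Condition 1 with some $Q\in\mathcal Q$ and some $\beta$. Fixing $\beta=\beta^0$ gives $\mathcal P_{\mathcal Q,\beta^0}$. The aligned sources reveal every relevant $Q_j$, so $\phi(P):=\psi(Q)$ is well defined. Equation (1) restricts $P^0_j$ on the event
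$$\Omega_j=\{S\in\mathcal S_j,\ q^0(\bar Z_{j-1})>0\}.$$

We generate scores from paths of the underlying parameters, as is customary (van der Vaart, 1998, Chapter 25). A *submodel* is a path $(P^\epsilon,Q^\epsilon,\beta^\epsilon)$ through $(P^0,Q^0,\beta^0)$ that satisfies Condition 1. Along it, $P^\epsilon$ and $Q^\epsilon$ are differentiable in quadratic mean at $\epsilon=0$, with scores $h$ and $f$, and $\beta^\epsilon$ has derivative $b$. A *gradient* of a parameter is a function $G\in L_0^2(P^0)$ such that the parameter has derivative $\langle G,h\rangle$ along every submodel. It is *canonical* if it lies in the tangent space, which is the closed linear span of the scores $h$.

Let $\lambda_{j-1}=q^0(\bar z_{j-1})/p^0(\bar z_{j-1}\mid S\in\mathcal S_j)$.

**Condition 2** *(One-sided overlap).* There is a $K<\infty$ such that $\lambda_{j-1}\le Kw^*_{j,s}$ holds $Q^0$-almost surely for all $j\in\mathcal J$ and $s\in\mathcal W_j$. If $\mathcal W_j=\emptyset$, then $E_{Q^0}[\lambda_{j-1}D_{Q^0,j}^2]<\infty$.

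LGDL also bound $\lambda_{j-1}/w^*_{j,s}$ from below. The requirement for $\mathcal W_j=\emptyset$ is implicit in their statement, since it says exactly that the $j$th term of their gradient has finite variance.

Let $P_\beta$ be obtained from $P^0$ by replacing $\beta^0$ with $\beta$ in (1), renormalizing, and keeping all other factors fixed.

**Condition 3** *(Existence of the score for $\beta$).* The weights are differentiable in $\beta$ at $\beta^0$. The family $P_\beta$ lies in $\mathcal P_{\mathcal Q,\mathcal B}$, with target $Q^0$, for $\beta$ near $\beta^0$. It is differentiable in quadratic mean at $\beta^0$, and its score $\dot\ell$ has blocks
$$\dot\ell_{j,s}=1_{\Omega_j}1(S=s)\big\{\nabla_{\beta_{j,s}}\log w_{j,s}-E[\nabla_{\beta_{j,s}}\log w_{j,s}\mid\bar Z_{j-1},S]\big\}.$$

This makes explicit the standing assumption in Appendix B of LGDL that scores are derivatives of log-likelihoods.

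## 3 Methods

Fix $j\in\mathcal J$. Call a function *additive* if, almost surely on $\Omega_j$, it equals $a(\bar Z_j)+g(\bar Z_{j-1},S)$ for some measurable $a$ and $g$. The two terms need not be integrable separately. Define
$$\begin{aligned}\mathcal H_j&=\{u(\bar Z_j,S)\in L^2(P^0):\ u=0\text{ off }\Omega_j,\ E[u\mid\bar Z_{j-1},S]=0\},\\ \mathcal T_j&=\{u\in\mathcal H_j:\ u\text{ is additive}\}.\end{aligned}$$
The spaces $\mathcal H_j$ are mutually orthogonal by the tower property. Put $\mathcal H=\bigoplus_{j\in\mathcal J}\mathcal H_j$ and $\mathcal T=\bigoplus_{j\in\mathcal J}\mathcal T_j$.

Write $E_j$ for expectation under $P^0(\cdot\mid\Omega_j)$. Suppressing the index $j$, we define the source indicators, their conditional means, their residuals and the residual covariance:
$$e=(1(S=s))_{s\in\mathcal S_j},\qquad\pi=E_j[e\mid\bar Z_j],\qquad\xi=e-\pi,\qquad\Sigma=E_j[\xi\xi^\top\mid\bar Z_{j-1}].$$
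With $\Sigma^+$ the Moore–Penrose inverse, set
$$\Pi u=1_{\Omega_j}\big\{E_j[u\mid\bar Z_j]+\xi^\top\Sigma^+E_j[\xi u\mid\bar Z_{j-1}]\big\},\qquad u\in\mathcal H_j.\tag{2}$$
We extend $\Pi$ linearly to $\mathcal H$ and apply it to vectors componentwise.

**Lemma 1** *(Projection by least squares).* Under Condition 1, every $u\in\mathcal H$ satisfies $\Pi u\in\mathcal T$ and $u-\Pi u\perp\mathcal T$.

The next lemma relates $\mathcal T$ to the model.

**Lemma 2** *(Scores).* Suppose that Conditions 1 and 3 hold.

(a) For every submodel there is a $\tau=\sum_j\tau_j\in\mathcal T$ such that $h-\tau-b^\top\dot\ell\perp\mathcal H$ and, on $\Omega_j$, the difference $\tau_j-f_j$ is a function of $(\bar Z_{j-1},S)$.

(b) $\mathcal T$ is contained in the tangent space of $\mathcal P_{\mathcal Q,\beta^0}$.

We apply $\Pi$ to $\dot\ell$ and to the reweighted gradient
$$D=\sum_{j\in\mathcal J}D_j,\qquad D_j=\frac{1_{\Omega_j}}{P^0(S\in\mathcal S_j)}\,\frac{\lambda_{j-1}}{w^*_{j,S}}\,D_{Q^0,j},$$
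which Appendix C shows to be in $\mathcal H$. Define
$$\tilde D=\Pi D,\qquad\dot\ell^*=\dot\ell-\Pi\dot\ell,\qquad I=E[\dot\ell^*\dot\ell^{*\top}],\qquad\kappa=E[\tilde D\dot\ell],\qquad\gamma(\beta)=E_{P_\beta}[\tilde D].$$

**Theorem 3** *(The canonical gradient).* Suppose that Conditions 1–3 hold and that $I$ is nonsingular.

(a) $\tilde D$ is the canonical gradient of $\phi$ relative to $\mathcal P_{\mathcal Q,\beta^0}$. Relative to $\mathcal P_{\mathcal Q,\mathcal B}$, the canonical gradient of $\beta$ is $D^\beta=I^{-1}\dot\ell^*$, and that of $\phi$ is
$$D^{\mathrm{eff}}=\tilde D-\kappa^\top D^\beta.\tag{3}$$

(b) Let $\gamma$ be differentiable at $\beta^0$. Then
$$D^{\mathrm{eff}}=\tilde D-\nabla\gamma(\beta^0)^\top D^\beta\tag{4}$$
if and only if $\gamma$ can be differentiated under the integral sign, that is, $\nabla\gamma(\beta^0)=\kappa$. Both differentiability and this identity hold if $E_{P_\beta}[\tilde D^2]$ is bounded near $\beta^0$.

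Equation (4) is Theorem 3 of LGDL. Their definition of $D^\beta$ also inverts $I$, and their proof also differentiates $\gamma$ under the integral sign. Part (b) shows that this interchange is necessary for (4). Example E.1 shows that it does not follow from differentiability of $\gamma$ alone.

LGDL express $\tilde D$ and $\dot\ell^*$ in terms of $Q^0$, and Bayes' rule converts (2) to that form. Fix $j$, let $\bar w=(w^*_{j,s})_{s\in\mathcal S_j}$, and set
$$\delta_s=P^0(S=s)\frac{p^0(\bar z_{j-1}\mid s)}{q^0(\bar z_{j-1})},\qquad\Delta=\operatorname{diag}(\delta_s)_{s\in\mathcal S_j},$$
$$r=\Big(\sum_{s\in\mathcal S_j}\delta_sw^*_{j,s}\Big)^{-1},\qquad M=\Delta^{-1}-E_{Q^0}[r\bar w\bar w^\top\mid\bar z_{j-1}].$$
Let $C_jv=1_{\Omega_j}\{v-E[v\mid\bar Z_{j-1},S]\}$ denote centering within source.

**Corollary 4** *(Explicit form).* Suppose that Condition 1 holds. For $u\in\mathcal H_j$, put $\bar u=r\sum_{s}\delta_sw^*_{j,s}\,u(\cdot,s)$. Then, for any generalized inverse $M^-$,
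$$\Pi u=C_j\big\{\bar u+r\,\bar w^\top M^-E_{Q^0}[\bar u\bar w\mid\bar Z_{j-1}]\big\}.\tag{5}$$

For $u=D_j$ and $u=\dot\ell_{j,s}$, the expression in braces is the function $\tilde d_j$, respectively $a_j^*$, of LGDL, up to a function of $\bar z_{j-1}$ that $C_j$ removes. This recovers their Lemmas 1 and 2, with one correction. They include the factor $p^0(\bar z_{j-1}\mid s)/q^0(\bar z_{j-1})$ in $r$ but omit it from $\Delta$. The two versions agree when there is no shift in $\bar Z_{j-1}$. Example E.2 shows that the factor is needed in general.

## 4 Discussion

The projection (2) uses only that $S$ takes finitely many values. Condition 2 enters only to provide the square-integrable initial gradient $D$. LGDL remark that, without their lower overlap bound, their formula is still a gradient but might be inefficient. Under our remaining conditions, Theorem 3 shows that it is still canonical.

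We have not treated semiparametric $\mathcal Q$, for which Lemma 2(b) can fail. Nor have we revisited the rate conditions under which a one-step estimator attains the bound.

## Appendix

### A Proof of Lemma 1

Since the $\mathcal H_j$ are orthogonal, we may fix $j$, take $u\in\mathcal H_j$, and work under $P^0(\cdot\mid\Omega_j)$.

Any $g(\bar Z_{j-1},S)$ can be written as $c^\top e=c^\top\pi+c^\top\xi$ with $c=c(\bar Z_{j-1})$, and $c^\top\pi$ is a function of $\bar Z_j$. The additive functions are therefore exactly those of the form
$$v=a(\bar Z_j)+c(\bar Z_{j-1})^\top\xi.\tag{6}$$
Because $E_j[\xi\mid\bar Z_j]=0$, averaging (6) over the finitely many values of $S$ gives $a=E_j[v\mid\bar Z_j]$. Thus, if $v$ is square integrable, so are both of its terms.

The second term of (2) is the least squares fit of $u$ on $\xi$ given $\bar Z_{j-1}$, so its second moment is at most that of $u$. Hence $\Pi u$ is square integrable and additive. By $E_j[\xi\mid\bar Z_j]=0$ and the normal equations, the residual $\rho=u-\Pi u$ satisfies
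$$E_j[\rho\mid\bar Z_j]=0,\qquad E_j[\rho\,\xi\mid\bar Z_{j-1}]=0.$$
It is therefore orthogonal to every square-integrable function of the form (6). These include all of $\mathcal T_j$. They also include all square-integrable functions of $(\bar Z_{j-1},S)$, so $E_j[\rho\mid\bar Z_{j-1},S]=0$. It follows that $\Pi u=u-\rho\in\mathcal T_j$. ∎

### B Proof of Lemma 2

(a) We use one standard fact. If a path is differentiable in quadratic mean with score $h$, then so is the path of laws of any statistic $V$, with score $E[h\mid V]$ (Bickel et al., 1993, Proposition A.5.5). In particular, $\epsilon^{-1}\log\{p^\epsilon(V)/p^0(V)\}\to E[h\mid V]$ in probability.

Taking differences, $\log p_j^\epsilon$ has derivative $h_j:=E[h\mid\bar Z_j,S]-E[h\mid\bar Z_{j-1},S]$ at zero, in $P^0$-probability. Likewise, $\log q_j^\epsilon$ has derivative $f_j$ in $Q^0$-probability, and $q^\epsilon(\bar Z_{j-1})>0$ with $Q^0$-probability tending to one. The last two statements also hold under $P^0(\cdot\mid\Omega_j)$, because (1) gives $q^0(\bar Z_j)>0$ almost surely on $\Omega_j$. On $\Omega_j$, with probability tending to one, Condition 1 along the path yields
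$$\log p_j^\epsilon=\log q_j^\epsilon+\log w_{j,S}(\bar Z_j;\beta^\epsilon_{j,S})-\log W^\epsilon_{j,S}(\bar Z_{j-1}).$$
The first three logarithms are differentiable in probability. So is the fourth, then, and its derivative is a function of $(\bar Z_{j-1},S)$. Consequently,
$$\tau_j:=1_{\Omega_j}h_j-\sum_{s\in\mathcal W_j}b_{j,s}^\top\dot\ell_{j,s}\in\mathcal H_j$$
differs from $f_j$ on $\Omega_j$ by a function of $(\bar Z_{j-1},S)$, and so $\tau_j\in\mathcal T_j$. Since $1_{\Omega_j}h_j$ is the projection of $h$ onto $\mathcal H_j$, we have $h-\tau-b^\top\dot\ell\perp\mathcal H$.

(b) Let $a(\bar z_j)$ be bounded. Multiply $q_j^0$, and $p_j^0$ on $\Omega_j$, by $e^{\epsilon a}$ and renormalize, leaving the other factors unchanged. This preserves null sets and equation (1), with $\beta=\beta^0$. The log-likelihood ratio of $P^\epsilon$ to $P^0$ is $\epsilon C_ja+O(\epsilon^2)$ uniformly, and that of $Q^\epsilon$ to $Q^0$ has the analogous expansion. We thus have a submodel with score $C_ja$.

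Now write $v\in\mathcal T_j$ as in (6), and put $a_n=a1(|a|\le n)$ and $c_n=c1(|c|\le n)$. By dominated convergence, $a_n+c_n^\top\xi\to v$ in $L^2$ on $\Omega_j$. The contraction $C_j$ fixes $v$ and annihilates $c_n^\top e$, so $C_j(a_n-c_n^\top\pi)\to v$. Each $a_n-c_n^\top\pi$ is a bounded function of $\bar Z_j$. Hence $v$ is a limit of scores. ∎

*Remark.* LGDL define "nonparametric" to mean that each $Q_j$ can be moved separately with any score, and their regularity convention makes the induced path a submodel. Under that convention, replace the tilt here and in Appendix C by any such path with score $a-E_{Q^0}[a\mid\bar Z_{j-1}]$. By part (a), the induced score is again $C_ja$.

### C Proof of Theorem 3

(a) By Condition 2, $w^*_{j,s}>0$ holds $Q^0$-almost surely. On $\Omega_j$, the weight $1/w^*_{j,s}$ therefore turns $P_j^0(\cdot\mid\bar z_{j-1},s)$ into the equivalent law $Q_j^0(\cdot\mid\bar z_{j-1})$. This gives
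$$E[D_jv\mid\bar z_{j-1},s]=\frac{\lambda_{j-1}}{P^0(S\in\mathcal S_j)}\,E_{Q^0}[D_{Q^0,j}\,v(\cdot,s)\mid\bar z_{j-1}].\tag{7}$$
When (7) is integrated over $\Omega_j$, the factor in front turns the law of $\bar Z_{j-1}$ into its law under $Q^0$. We make three choices of $v$.

- Taking $v=1$ gives $E[D_j\mid\bar Z_{j-1},S]=0$.
- Taking $v=D_j$ gives $E[D_j^2]\le E_{Q^0}[\max_s(\lambda_{j-1}/w^*_{j,s})D_{Q^0,j}^2]/P^0(S\in\mathcal S_j)$. If $\mathcal W_j=\emptyset$, this is finite by assumption. Otherwise, integrating $\lambda_{j-1}\le Kw^*_{j,s}$ against $Q_j^0$ gives $\lambda_{j-1}\le K$, so the maximum is at most $K$. Thus $D_j\in\mathcal H_j$.
- Taking $v=\tau_j$ from Lemma 2(a) gives $\langle D_j,\tau_j\rangle=E_{Q^0}[D_{Q^0,j}f_j]$, because functions of $(\bar z_{j-1},s)$ contribute zero to (7).

For $j\notin\mathcal J$, tilting $q_j^0$ leaves $\psi$ unchanged. Hence $E_{Q^0}[D_{Q^0,j}a]=0$ for all bounded $a(\bar z_j)$, and $D_{Q^0,j}=0$. Along any submodel, Lemma 1 now gives
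$$\dot\phi:=\frac{d}{d\epsilon}\psi(Q^\epsilon)\Big|_{\epsilon=0}=\sum_{j\in\mathcal J}E_{Q^0}[D_{Q^0,j}f_j]=\langle D,\tau\rangle=\langle\tilde D,\tau\rangle.$$

By Lemma 2(a), we may replace $h$ with $\tau+b^\top\dot\ell$ in inner products with elements of $\mathcal H$. Moreover, $\dot\ell^*$ is orthogonal to both $\tau$ and $\Pi\dot\ell$. Therefore
$$\langle\tilde D,h\rangle=\dot\phi+\kappa^\top b,\qquad\langle\dot\ell^*,h\rangle=Ib.\tag{8}$$
The first identity, with $b=0$, shows that $\tilde D$ is a gradient of $\phi$ when $\beta^0$ is known. The second shows that $D^\beta$ is a gradient of $\beta$. Together they give $\langle\tilde D-\kappa^\top D^\beta,h\rangle=\dot\phi$.

Finally, $\tilde D$ and the components of $\Pi\dot\ell$ lie in $\mathcal T$, and hence in the tangent space of $\mathcal P_{\mathcal Q,\beta^0}$ by Lemma 2(b). The components of $\dot\ell$ are scores in $\mathcal P_{\mathcal Q,\mathcal B}$. Each of the three gradients thus lies in the relevant tangent space and is canonical.

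(b) The components of $D^\beta$ have the nonsingular covariance matrix $I^{-1}$. So (3) and (4) agree exactly when $\nabla\gamma(\beta^0)=\kappa$. The sufficient condition follows from a standard argument (cf. Ibragimov and Has'minskii, 1981). Write
$$\gamma(\beta)-\gamma(\beta^0)=\int\big(\sqrt{p_\beta}-\sqrt{p^0}\big)\cdot\tilde D\big(\sqrt{p_\beta}+\sqrt{p^0}\big).$$
The first factor is $\tfrac12(\beta-\beta^0)^\top\dot\ell\sqrt{p^0}+o(|\beta-\beta^0|)$ in $L^2$. The second is bounded in $L^2$ and converges in $L^2$ on each set $\{|\tilde D|\le n\}$, so it converges weakly to $2\tilde D\sqrt{p^0}$. The integral is therefore $(\beta-\beta^0)^\top\kappa+o(|\beta-\beta^0|)$. ∎

### D Proof of Corollary 4

Condition on $\Omega_j$ and $\bar Z_{j-1}=\bar z_{j-1}$ throughout. By Bayes' rule, $\pi=r\Delta\bar w$ and $E_j[u\mid\bar Z_j]=\bar u$, and $Z_j$ has density $q_j^0/(r\operatorname{tr}\Delta)$. Since $E_{Q^0}[w^*_{j,s}]=1$ and $E_j[eu]=0$,
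$$\Sigma=E_j[\operatorname{diag}\pi-\pi\pi^\top]=\frac{\Delta M\Delta}{\operatorname{tr}\Delta},\qquad E_j[\xi u]=-E_j[\pi\bar u]=-\frac{\Delta E_{Q^0}[\bar u\bar w]}{\operatorname{tr}\Delta}.$$
The normal equations $\Sigma c=E_j[\xi u]$ thus read $M\Delta c=-E_{Q^0}[\bar u\bar w]$. Normal equations are always solvable, and all their solutions give the same fit. We may therefore take $\Delta c=-M^-E_{Q^0}[\bar u\bar w]$, which gives
$$\Pi u=\bar u-c^\top\pi+c^\top e=\bar u+r\,\bar w^\top M^-E_{Q^0}[\bar u\bar w]+c^\top e.$$
Applying $C_j$, which fixes $\Pi u$ and annihilates $c^\top e$, proves (5). ∎

### E Examples concerning the original statement

These examples are not used in the proofs. In both, two sources are equally likely, source 1 is aligned, source 2 is weakly aligned, and the two-sided overlap condition of LGDL holds.

**Example E.1. Differentiability of $\gamma$ is not enough.** Let $d=1$ and $Q^0=N(0,1)$. Let $\psi$ be the mean, and let $\mathcal Q$ consist of the densities with second moment below 2. Take $\beta^0=0$, $w_{1,2}(z;0)=1$ and
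$$w_{1,2}(z;\beta)=\exp(\beta z-\beta^2/2)+\beta^4\exp(\beta^{-3}z-\beta^{-6}/2),\qquad\beta\ne0.$$
Source 2 then has law $\{N(\beta,1)+\beta^4N(\beta^{-3},1)\}/(1+\beta^4)$, which is within Hellinger distance $O(\beta^2)$ of $N(\beta,1)$. Condition 3 holds with $\dot\ell=1(S=2)Z$, and we find $\tilde D=Z$, $I=1/4$ and $\kappa=1/2$. However, $\gamma(\beta)=\beta/(1+\beta^4)$ has $\gamma'(0)=1$. Thus (3) holds and (4) fails.

**Example E.2. The density ratio in $\Delta$ is needed.** Let $d=2$, $\mathcal J=\{2\}$ and $\psi(Q)=E_Q[Z_2\mid Z_1=1]$. Let $Z_1$ be Bernoulli$(1/2)$ in both sources and Bernoulli$(1/4)$ under $Q^0$. Under $Q^0$, let $Z_2$ be uniform on $\{-1,1\}$ given $Z_1$. Take $w_{2,2}=e^{\beta z_2}$ with $\tanh\beta^0=1/2$, so that $w^*_{2,2}=1+z_2/2$. At $z_1=1$ and for $u=D_2$, we have $\delta_1=\delta_2=1$, $r=2/(4+z_2)$, $\bar u=4rz_2$, and
$$E_{Q^0}[r\bar w\bar w^\top\mid z_1]=\frac1{15}\begin{pmatrix}8&7\\7&8\end{pmatrix},\qquad E_{Q^0}[\bar u\bar w\mid z_1]=\frac8{15}\begin{pmatrix}-1\\1\end{pmatrix}.$$
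Formula (5) gives $\tilde D=\tfrac{15}{14}C_2\bar u\neq0$. Using $\Delta=\operatorname{diag}(1/2,1/2)$, as printed in LGDL, gives $\tfrac{30}{29}C_2\bar u$ instead. This is a different multiple of the canonical gradient, so it is not a gradient.
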